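# Fully Dynamic Hierarchical Clustering for All Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Dasgupta's cost is the standard objective for hierarchical clustering (HC) of a similarity graph. A recent algorithm maintains an $O(k/\phi_{\rm in})$-approximate tree under edge insertions and deletions, provided that the graph splits into $k$ clusters of inner conductance $\phi_{\rm in}$. On general graphs its ratio can be almost linear in the number $n$ of vertices. We remove the clusterability assumption. For every fixed $\varepsilon>0$, we explicitly maintain an $O(\sqrt{\log n})$-approximate HC tree of an arbitrary unweighted graph in $O(n^\varepsilon)$ amortized update time, against an adaptive adversary. This matches the best ratio known for static polynomial-time algorithms. For arbitrary polynomially bounded weights, we give a deterministic algorithm whose ratio and amortized update time are both $n^{o(1)}$.

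## 1 Introduction

Hierarchical clustering (HC) arranges a data set in a binary tree of nested clusters. For data given as a similarity graph, Dasgupta (2016) made this an optimization problem: each edge pays the size of the smallest cluster that contains both of its ends. Since similarity graphs change over time, one would like to keep a cheap tree without recomputing it.

Anonymous (2027) gave the first fully dynamic guarantee for this objective. Their algorithm, BCA, groups the vertices by degree. It has constant update time and a constant ratio on graphs made of a constant number of expanders. However, degrees do not reveal where the sparse cuts are. On a cycle, BCA returns an arbitrary tree, which may cost $\Omega(n^2)$ while the optimum is $O(n\log n)$.

This paper asks whether a fast dynamic algorithm can match the static guarantee on every graph. We show that it can for unweighted graphs, and that it can come within a subpolynomial factor for weighted ones.

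### 1.1 Related Work

The best static ratio is $O(\sqrt{\log n})$ (Charikar & Chatziafratis, 2017; Cohen-Addad et al., 2019). It comes from recursive cutting with the algorithm of Arora et al. (2004). For well-clustered graphs, Manghiuc & Sun (2021) and Laenen et al. (2023) obtained ratios polynomial in the number of clusters, and Anonymous (2027) improved these to $O(k/\phi_{\rm in})$. Other dynamic HC methods (Monath et al., 2019; Yu et al., 2025) carry no guarantee for Dasgupta's cost.

Several dynamic data structures approximate cuts. The expander hierarchy of Goranci et al. (2021), extended to weighted graphs by van den Brand et al. (2024), has quality and update time $n^{o(1)}$. The $j$-tree hierarchy of Goranci et al. (2026) has update time $n^\varepsilon$ and quality $(\log n)^{O(1/\varepsilon)}$ against an oblivious adversary. These structures do not provide an HC tree, and their loss already exceeds $\sqrt{\log n}$.

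### 1.2 Our Contribution

| Algorithm | Graphs | Ratio | Update time |
|---|---|---|---|
| BCA | weighted, well-clustered | $O(k/\phi_{\rm in})$ | $O(1)$ worst-case |
| Recomputation | all weighted | $O(\sqrt{\log n})$ | at least linear |
| **Theorem 1** | all unweighted | $O(\sqrt{\log n})$ | $O(n^\varepsilon)$ amortized |
| **Theorem 2** | all, with polynomial weights | $n^{o(1)}$ | $n^{o(1)}$ amortized |

For Theorem 1 we keep, for each $i$, a set of edges whose removal leaves components of size $O(2^i)$. A near-optimal set of $B$ edges stays near-optimal for about $B$ updates, so it can be recomputed lazily, as in dynamic matching (Gupta & Peng, 2013). The difficulty is to recompute it in time $Bn^\varepsilon$, which may be far less than $n$.

We do this by representing component sizes with a small random sample and cutting a contracted graph that contains the sample. We then resample from the components that are still too large. A constant number of rounds suffices. This step draws on the resampling of Clarkson (1995) and on the use of samples for small separators by Feige & Mahdian (2006).

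For Theorem 2 we generalize degree bucketing. BCA can be read as a rule applied to a star with capacities $\deg(v)$. We extend this rule to shallow trees and apply it to a tree that approximates all cuts.

Both results are theoretical. The constant hidden in the ratio of Theorem 1 grows quickly with $1/\varepsilon$, and we report no experiments.

## 2 Preliminaries

### 2.1 Notation

The graph $G=(V,E,w)$ has $n$ vertices and starts with no edges. An update inserts or deletes one edge. Vertices that are currently absent are treated as isolated. For disjoint sets $A,A'$, we write $e(A,A')$ for the number of edges between them and $w(A,A')$ for their weight. For a function $f$ on vertices, $f(A)=\sum_{v\in A}f(v)$. The *cost* of a vertex coloring is the number of edges whose ends have different colors.

Let $N=n^{O(1)}$ be a sufficiently large upper bound on $n$ and $|E|$. We fix an integer $h\ge2$ and set
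$$L=\lceil N^{1/h}\rceil,\qquad J=\lceil\log_2n\rceil .$$
Hidden constants may depend on $h$, but the exponent in $L^{O(1)}$ is always absolute. The notation $\tilde O$ hides factors polylogarithmic in $N$. "With high probability" (w.h.p.) means with probability at least $1-n^{-c}$, for any desired constant $c$.

We use the balanced separator algorithm of Sherman (2009), with the maximum flow algorithm of Chen et al. (2022).

**Lemma 1** (Sherman, 2009). *For every fixed $\gamma>0$ there is a constant $b\in(0,1/5]$ with the following property. Suppose that a graph with $\nu$ vertices, $m$ edges and polynomially bounded capacities has a cut of capacity $c$ with at least $\nu/5$ vertices on each side. Then a randomized algorithm finds, w.h.p. and in time $\tilde O((m+\nu)^{1+\gamma})$, a cut of capacity $O(c\sqrt{\log\nu})$ with at least $b\nu$ vertices on each side.*

### 2.2 Hierarchical Clustering

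An HC tree $T$ is a rooted binary tree with leaf set $V$. We identify a node with the set of leaves below it, and write $u\vee v$ for the lowest common ancestor of $u$ and $v$. Define
$$\mathsf{COST}_G(T)=\sum_{uv\in E}w(uv)\,|u\vee v|,\qquad \mathsf{OPT}_G=\min_T\mathsf{COST}_G(T).$$

Our algorithms store $T$ explicitly, with parent and child pointers. Both obtain it from the next lemma, which is proved in Appendix A.

**Lemma 2.** *Let $\Gamma_0\subseteq\dots\subseteq\Gamma_p$, with $p=O(\log n)$, be dynamic graphs of polynomial size on a common vertex set containing $V$. One can deterministically maintain an HC tree in which $K\cap V$ is a node for every component $K$ of every $\Gamma_i$ that meets $V$. Inserting or deleting an edge or an isolated vertex takes $\tilde O(1)$ amortized time.*

## 3 The Algorithm for Unweighted Graphs

In this section all edges have weight one, and parallel edges are allowed.

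**Theorem 1.** *For every fixed $\varepsilon>0$ there is a randomized fully dynamic algorithm that maintains an HC tree $T$ with the following guarantee. For any $t\le n^{O(1)}$ updates chosen by an adaptive adversary, w.h.p. the total time is $\tilde O(n)+O(tn^\varepsilon)$, and after every update*
$$\mathsf{COST}_G(T)\le O(\sqrt{\log n})\cdot\mathsf{OPT}_G .$$

### 3.1 Significance of Theorem 1

**Comparison with static algorithms.** A dynamic algorithm with polynomial update time is also a static polynomial-time algorithm. An asymptotically better ratio in Theorem 1 would therefore improve the static state of the art.

**Comparison with BCA.** The guarantee of BCA can be retained. Its analysis bounds the cost of its tree by a quantity that is computed from the bucket sizes and is $O(k/\phi_{\rm in})\cdot\mathsf{OPT}_G$. Our tree has the explicit bound (2) below. Running both algorithms and reporting the tree with the smaller bound gives the ratio $O(\min\{\sqrt{\log n},k/\phi_{\rm in}\})$.

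**Bounded weights.** Weights in $[1,W]$ can be rounded up and replaced by parallel edges. This doubles the ratio and gives update time $O(Wn^\varepsilon)$.

### 3.2 The Algorithm

We access the cuts of $G$ through the data structure below, which is constructed in Appendix B. Given a list $v_1,\dots,v_\tau$ of vertices, possibly with repetitions, let $G^+$ be $G$ together with new *terminals* $z_1,\dots,z_\tau$ and pendant edges $z_av_a$.

**Proposition 1.** *There are a constant $Q=Q(h)$ and a deterministic data structure with amortized update time $L^{O(1)}$ that answers the following query in time $\tau L^{O(1)}$. Given a list of $1\le\tau\le N^2$ vertices, it returns the edges of a multigraph $H$ that contains the terminals, has $O(\tau L)$ edges, and satisfies:*

1. *$E(H)\subseteq E(G^+)$, and there is a map $\pi:V(G^+)\to V(H)$ fixing the terminals such that every edge $uv$ of $G^+$ either appears in $H$ with ends $\pi(u),\pi(v)$ or has $\pi(u)=\pi(v)$.*
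2. *For every coloring of $G^+$ of cost $c$, some coloring of $H$ of cost at most $Qc$ agrees with it on the terminals.*

We also use a static procedure $\mathrm{Split}(H,s)$, given by Lemma 4 below. It returns a set of edges whose removal leaves at most $2s$ terminals in each component of $H$.

For each $0\le i<J$, the algorithm keeps a set $F_i\subseteq E$ such that every component of $G-F_i$ has at most $16\cdot2^i$ vertices. For $F\subseteq E$, let $R_i(F)$ be the union of the components of $G-F$ that exceed this size. Let $C$ be a large constant.

**Rebuild$(i)$.** If $R_i(\emptyset)=\emptyset$, return $\emptyset$ with budget $B=0$. Otherwise run the following trial for $B=1,2,4,\dots$ until a set is returned.

1. If $B>N$, return $E$. Otherwise set $F=\emptyset$.
2. Repeat $h$ times:
   - Let $R=R_i(F)$, $\tau=\lceil CBL\ln N\rceil$ and $p=\tau/|R|$.
   - Draw $\tau$ independent uniform vertices from $R$, and obtain $H$ from Proposition 1.
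   - Let $F'=\mathrm{Split}(H,\max\{1,2p2^i\})$. If $|F'|>B$, abandon the trial.
   - Add $F'\cap E$ to $F$. If $R_i(F)=\emptyset$, return $F$.

**Updates.** An inserted edge is added to every $F_i$, and a deleted edge is removed from every $F_i$. Let $\alpha=O(\sqrt{\log n})$ be the number in Lemma 5. If $F_i$ was last computed with budget $B$, we replace it by the output of Rebuild$(i)$ after $\lfloor B/(4\alpha J)\rfloor+1$ further updates. Initially $F_i=\emptyset$ and $B=0$.

**The tree.** We apply Lemma 2 to the graphs $\Gamma_i=G-\bigcup_{i\le j<J}F_j$ for $0\le i\le J$.

### 3.3 Proof of Theorem 1

Let $c_i$ be the least number of edges whose removal leaves components of at most $2^i$ vertices, and let $g_i=\sum_{j\ge i}c_j$. Then $c_0=|E|$, and $c_j=0$ for $j\ge J$. One update changes each $c_i$ by at most $1$, and hence each $g_i$ by at most $J$.

We compare $F_i$ with $g_i$. This loses only a constant factor overall, by the following form of the lower bound of Charikar & Chatziafratis (2017).

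**Lemma 3.** $\sum_i2^ig_i\le4\,\mathsf{OPT}_G$.

*Proof.* Fix an optimal tree. Deleting the edges $uv$ with $|u\vee v|>2^i$ leaves components of size at most $2^i$. The powers of two below $|u\vee v|$ sum to less than $2|u\vee v|$, so $\sum_i2^ic_i\le2\,\mathsf{OPT}_G$. Finally, $\sum_i2^ig_i\le2\sum_j2^jc_j$. ∎

The next lemma follows from recursive use of Lemma 1, and is proved in Appendix A.

**Lemma 4.** *Let $s\ge1$, and let $a_j$ be the least cost of a coloring of $H$ with at most $2^js$ terminals of each color. In time $|E(H)|L^{O(1)}$, the procedure $\mathrm{Split}(H,s)$ returns a set $F'$ such that every component of $H-F'$ has at most $2s$ terminals. W.h.p., $|F'|\le O(\sqrt{\log n})\sum_{j\ge0}a_j$.*

The main step is that a separator can be found in time almost proportional to its budget.

**Lemma 5.** *There is a number $1\le\alpha=O(\sqrt{\log n})$ for which the following holds. If Rebuild$(i)$ returns $F$ with budget $B$, then $R_i(F)=\emptyset$, $|F|\le hB$, and the amortized time spent is $(B+1)L^{O(1)}$. Moreover, $B\le2\alpha g_i$ w.h.p.*

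*Proof.* The first two claims hold by construction.

For the time bound, we keep $G$ in the dynamic connectivity structure of Holm et al. (2001), with its spanning trees stored as Euler tours. We also keep the components in a search tree ordered by size, with partial sums of the sizes. A trial deletes the edges of $F$ from this structure and restores them at the end. Computing $|R|$ or drawing a sample then takes $\tilde O(1)$ time. So a trial takes time $BL^{O(1)}$, and the budgets grow geometrically.

It remains to bound $B$. We may assume $R_i(\emptyset)\ne\emptyset$, so that $g_i\ge1$. It suffices to show that a trial with $\alpha g_i\le B\le N$ succeeds w.h.p. Consider one round, and condition on everything before its sample is drawn.

*The round is not abandoned.* A component of $G-F$ with $\sigma>16\cdot2^i$ vertices meets at least $\sigma/2^i$ parts of an optimal solution for $c_i$. Since it is connected, it contains at least $\sigma/2^i-1\ge\sigma/2^{i+1}$ edges of that solution. Summing over these components gives $|R|\le2^{i+1}c_i\le2^{i+1}B$. Therefore
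$$p2^i\ge (C/2)\ln N .$$
In particular, Split is called with $s=2p2^i$.

For $i\le j<J$, color $G$ by the parts of an optimal solution for $c_j$, and give $z_a$ the color of $v_a$. This coloring of $G^+$ has cost at most $c_j$. Each color receives at most $p2^j$ terminals in expectation. By the Chernoff bound, w.h.p. every color receives at most $2p2^j=2^{j-i}s$ terminals, for all $j$ at once. For $j\ge J$ a single color meets the same bound at cost zero.

Proposition 1 now gives $a_{j-i}\le Qc_j$. By Lemma 4, w.h.p. $|F'|\le\alpha g_i\le B$ for a suitable $\alpha=O(Q\sqrt{\log n})$.

*The set $R$ shrinks by a factor $L$.* There are at most $(N+1)^B$ sets $A\subseteq E$ with $|A|\le B$. Each determines a set $R_i(F\cup A)\subseteq R$ that does not depend on the sample. If such a set $R'$ has $|R'|\ge|R|/L$, then its expected number of samples is $p|R'|\ge CB\ln N$. It receives fewer than $p|R'|/2$ samples with probability at most $N^{-CB/8}$. By a union bound, w.h.p. this happens for none of these sets.

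Now let $R'=R_i(F\cup(F'\cap E))$. By part 1 of Proposition 1, every component of $G^+-F'$ has at most $2s=4p2^i$ terminals. The set $R'$ consists of at most $|R'|/(16\cdot2^i)$ components, and $F'$ contains at most $B$ pendant edges. Hence $R'$ contains at most
$$p|R'|/4+B$$
samples. If $|R'|\ge|R|/L$, this is less than $p|R'|/2$, which we have just excluded. So $|R'|<|R|/L$.

Since $L^h\ge n$, the set $R$ is empty after at most $h$ rounds. ∎

*Proof of Theorem 1.* Each rebuild uses fresh random bits, so Lemma 5 applies whatever the adversary has seen. By a union bound we may assume that its conclusion holds for every rebuild.

We first bound the cost. Inserted edges join $F_i$, so $R_i(F_i)$ stays empty between rebuilds. Suppose that $F_i$ was last computed with budget $B$. At that moment $g_i\ge B/(2\alpha)$, and at most $B/(4\alpha J)$ updates have occurred since. So now $g_i\ge B/(4\alpha)$, and
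$$|F_i|\le(h+1)B\le4(h+1)\alpha g_i. \tag{1}$$

An edge of $\Gamma_i$ costs at most $16\cdot2^i$ in $T$. An edge outside $\Gamma_0$ lies in $\Gamma_{j+1}$, where $j$ is the largest index for which $F_j$ contains it. Therefore
$$\mathsf{COST}_G(T)\le16|E|+32\sum_{j<J}2^j|F_j|. \tag{2}$$
By (1) and Lemma 3, this is $O(\alpha)\cdot\mathsf{OPT}_G$.

We next bound the time. A change to $G$ or to some $F_i$ causes $O(J)$ changes in Lemma 2, and the removal of an edge from $F_i$ is charged to its addition. A rebuild with budget $B$ thus costs $(B+1)L^{O(1)}$. We charge this to the $\lfloor B/(4\alpha J)\rfloor+1$ updates before the next rebuild of $F_i$. The last rebuild of $F_i$ has $B\le2\alpha g_i\le2\alpha Jt$, and is charged to the whole sequence.

The total time is $\tilde O(n)+tL^{O(1)}$. Choosing $h$ large enough makes $L^{O(1)}=O(n^\varepsilon)$. ∎

## 4 The Algorithm for Weighted Graphs

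With general weights, one update can change the optimum by a polynomial factor, so lazy rebuilding no longer works. We instead use a local rule in the spirit of BCA.

**Theorem 2.** *For graphs with weights in $[1,n^{O(1)}]$, there is a deterministic fully dynamic algorithm that maintains an HC tree $T$ with $\mathsf{COST}_G(T)\le n^{o(1)}\cdot\mathsf{OPT}_G$. It processes $t$ updates in total time $(n+t)n^{o(1)}$.*

**Lemma 6** (van den Brand et al., 2024, Theorem 1.5 and Section 4.4). *Let an $m$-edge graph with polynomially bounded weights undergo up to $m$ updates. A deterministic algorithm with total time $m^{1+o(1)}$ maintains a capacitated tree $S$, with $V\subseteq V(S)$ and hop diameter $O(\log m)$, such that for some $q=m^{o(1)}$ and all $A\subseteq V$,*
$$w(A,V\setminus A)\le\mathrm{mincut}_S(A,V\setminus A)\le q\cdot w(A,V\setminus A).$$

We add to $G$ a permanent spanning star with edge weights $n^{-3}$. This raises the cost of any tree by less than one, which is at most $\mathsf{OPT}_G$ unless $G$ has no edges. We then rescale so that all weights are at least one, and restart Lemma 6 whenever its $m$ updates are used up.

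We may assume that the capacities of $S$ lie in $[1,U]$, where $U=n^{O(1)}$ bounds the total weight of $G$. Clipping them to this range preserves both inequalities.

**The algorithm.** Root $S$, and let $D=O(\log n)$ bound its depth. Write $u_x$ for the capacity of the edge above a node $x$. For every power of two $\rho\in[1/(4n),2U]$, define
$$\mathrm{in}_\rho(x)=\rho\cdot\mathbf 1[x\in V]+\sum_{y\text{ child of }x}\min\{u_y,\mathrm{in}_\rho(y)\}.$$
The edge above $x$ is *full at rate $\rho$* if $\mathrm{in}_\rho(x)\ge u_x$. Let $\Gamma_\rho$ be the forest of edges that are not full. Induction from the leaves gives
$$\mathrm{in}_\rho(x)\le\mathrm{in}_{2\rho}(x)\le2\,\mathrm{in}_\rho(x). \tag{3}$$
The forests are therefore nested, and we maintain the tree $T$ that Lemma 2 builds from them.

**Remark 1.** Suppose that $S$ is a star rooted at its center, with capacity $\deg(v)$ at each leaf $v\in V$. Then $\Gamma_\rho$ joins exactly the vertices of degree greater than $\rho$, and we recover the nested degree classes of BCA.

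*Proof of Theorem 2.* For a component $K$ of $\Gamma_\rho$, let $n_K=|K\cap V|$, and let $\Phi_K$ be the value of $\mathrm{in}_\rho$ at the top node of $K$. Put
$$\Psi_\rho=\sum_{K:\,n_K\ge2}n_K\Phi_K .$$

*Upper bound on the cost.* At the smallest rate no edge is full. At the largest rate every vertex of $V$ is the top of its component. So for each edge $ab$ of $G$ there is a rate $\rho$ at which $a$ and $b$ lie in one component $K$, while their path in $S$ contains an edge that is full at rate $2\rho$. The edge $ab$ costs at most $n_Kw(ab)$.

By Lemma 6, the edges of $G$ whose paths use the edge above $x$ have total weight at most $u_x$. If that edge is full at rate $2\rho$, then $u_x\le2\,\mathrm{in}_\rho(x)$ by (3). No edge of $K$ is full at rate $\rho$, so the values $\mathrm{in}_\rho(x)$ at any one depth of $K$ sum to at most $\Phi_K$. Hence
$$\mathsf{COST}_G(T)\le2D\sum_\rho\Psi_\rho. \tag{4}$$

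*Lower bound on the optimum.* Fix $\rho$. Let every vertex of $V$ send $\rho$ units towards the root. At each full edge, scale all arriving amounts down by a common factor to fit the capacity. Let $f_K(v)\le\rho$ be the amount from $v$ that reaches the top of $K$. Then $\sum_vf_K(v)=\Phi_K\ge\rho n_K$.

For each $K$ with $n_K\ge2$, give every pair of distinct vertices $a,b$ the weight $f_K(a)f_K(b)/\Phi_K$. Let $G_\rho$ be the sum of these weighted graphs.

The pairs coming from $K$ load the edge above $x$ only if the top of $K$ is a proper ancestor of $x$. In that case their load is at most the sum of $f_K$ over the subtree of $x$, which is at most $u_x$. Thus $G_\rho$ routes in $S$ with congestion $D$. By Lemma 6, every cut of $G_\rho$ is at most $Dq$ times the same cut of $G$.

We now express the cost through cuts, as Agarwal et al. (2022) do. For any HC tree and any weights,
$$\sum_{A\ne V}|\mathrm{sibling}(A)|\cdot w(A,V\setminus A)=2\sum_{ab}w(ab)\,(|a\vee b|-1),$$
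where $A$ ranges over the nodes. The right side lies between the cost of the tree and twice that cost. Hence $\mathsf{OPT}_{G_\rho}\le2Dq\,\mathsf{OPT}_G$.

Next fix an HC tree, a component $K$ with $n_K\ge2$, and a vertex $a$. At most $n_K/2$ vertices $b$, including $a$ itself, satisfy $|a\vee b|\le n_K/2$. Their total $f_K$-value is at most $\rho n_K/2\le\Phi_K/2$. The pairs coming from $K$ therefore cost at least
$$\frac12\sum_af_K(a)\cdot\frac12\cdot\frac{n_K}2=\frac{n_K\Phi_K}8 .$$
It follows that $\Psi_\rho\le8\,\mathsf{OPT}_{G_\rho}\le16Dq\,\mathsf{OPT}_G$. With (4), the ratio is $O(qD^2\log n)=n^{o(1)}$.

*Running time.* After an update we apply the net changes of $S$, deletions first, so every intermediate forest has diameter $O(\log n)$. To insert an edge, we reroot one of the two trees at its end by reversing a path. Each operation changes $\mathrm{in}_\rho$ only along $O(1)$ paths to a root. Storing the sum at each node lets us repair these values in $\tilde O(1)$ time, with $\tilde O(1)$ changes to the forests $\Gamma_\rho$. Lemmas 2 and 6 give the stated bound. ∎

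We leave open whether the ratio $O(\sqrt{\log n})$ is achievable with general weights, or with polylogarithmic update time.

## A Omitted Proofs from Sections 2 and 3

*Proof of Lemma 2.* Add an edgeless graph $\Gamma_{-1}$, and a star $\Gamma_{p+1}$ that joins all vertices to an extra one. When several graphs change together, apply deletions from the smallest graph upwards and then insertions from the largest graph downwards. The components then stay nested throughout.

Maintain a spanning forest of each graph (Holm et al., 2001). Store the Euler tour of each of its trees at the leaves of a balanced binary tree, with one designated leaf per vertex. A component that meets $V$ is *represented* by its smallest vertex in $V$. If $v$ represents a component of $\Gamma_{i-1}$, hang the binary tree of that component below the designated leaf of $v$ at level $i$.

This gives a rooted tree of depth $O(\log^2n)$. The level $-1$ copies of vertices of $V$ below the root of a component $K$ are exactly those of $K\cap V$. Let $T$ be obtained by discarding subtrees without such copies and suppressing nodes with one child.

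To keep $T$ explicit, each node stores the highest node of $T$ in its subtree, if there is one. This is computed in constant time from its children. A link or cut alters $O(\log n)$ nodes and $O(1)$ representatives, and we recompute the stored values along their ancestors. ∎

*Proof of Lemma 4.* Start with the non-isolated vertices of $H$, and recursively split every piece $X$ that has $k>2s$ terminals. Define $j\ge0$ by $2^{j+1}s<k\le2^{j+2}s$.

In an optimal coloring for $a_j$, each color has at most $k/2$ terminals of $X$. The colors can therefore be grouped into two sides with at least $k/4$ terminals each. This cut of $H[X]$ has at most $a_j(X)$ edges, where $a_j(X)$ counts the bichromatic edges inside $X$.

Let $b$ be given by Lemma 1 with $\gamma=1/h$. Attach $r=\lceil4|X|/(bk)\rceil$ new leaves to each terminal, by edges of a sufficiently large polynomial capacity. The new graph has $\nu=|X|+rk=O(|X|)$ vertices, and the cut above has at least $rk/4\ge\nu/5$ on each side.

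W.h.p., Lemma 1 returns a cut of capacity $O(\sqrt{\log n})\,a_j(X)$, which then contains none of the new edges. A side with $k'$ terminals satisfies $rk'+|X|\ge brk$, so $k'\ge3bk/4$. We split $X$ along this cut. If the returned cut is not balanced in this sense, we bisect the terminals arbitrarily.

The number of terminals falls by a constant factor at each split. Hence each edge lies inside $O(1)$ pieces with a given $j$, and summing over the pieces bounds $|F'|$. The recursion has depth $O(\log N)$, which gives the running time. ∎

## B Proof of Proposition 1

We contract well-linked sets, following Chuzhoy (2012), and arrange the contractions in a hierarchy of boundary-linked expanders, following Goranci et al. (2021). That hierarchy loses a polylogarithmic factor per level. We can afford only a constant factor per level, and in exchange we allow polynomially more edges between clusters.

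A multigraph $X$ is a *$q$-expander for* a vertex weight $\omega$ if
$$\min\{\omega(Y),\omega(X\setminus Y)\}\le q\cdot e(Y,X\setminus Y)\quad\text{for all }Y\subseteq X.$$
Throughout, $\delta\in(0,1)$ is a constant, and all weights and parameters are at most $N^{O(1)}$.

### B.1 Known Tools

The following results are all deterministic. Graphs here have at most $M$ vertices and $O(M)$ edges.

- **Distance oracle** (Haeupler et al., 2024, Theorem 1.3). For polynomially bounded positive integer lengths, there is a fully dynamic $O_\delta(1)$-approximate distance oracle with initialization time $O(M^{1+\delta})$ and update and query time $O(M^\delta)$. It reports an $O_\delta(1)$-approximate shortest simple path in time $O(M^\delta)$ per edge.
- **Covers** (Awerbuch et al., 1998). Given edge lengths and $r>0$, one can find in time $O(M^{1+\delta/2})$ a family of sets of diameter $O_\delta(r)$ such that every ball of radius $r$ lies in one of them.
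- **Region growing** (Garg et al., 1996). Let the edge lengths sum to at most $\Lambda$, and let $r,\sigma>0$. Around any vertex there is a ball with radius in $[r,2r]$ that is left by at most $r^{-1}\ln(1+\Lambda/\sigma)(\sigma+\ell)$ edges. Here $\ell$ is the total length of the edges touching the ball. The ball is found in time nearly linear in the number of those edges.
- **Expanders** (Chuzhoy et al., 2020). For an absolute constant $\Delta$ and any $M\ge2$, one can build in time $O(M)$ a multigraph on $M$ vertices with maximum degree at most $\Delta$ in which every set $Y$ of at most $M/2$ vertices is left by at least $|Y|$ edges.

### B.2 Trimming

The first lemma adapts the trimming procedure of Saranurak & Wang (2019).

**Lemma 7.** *Let $q,\kappa\ge1$ be integers. Let $X$ have vertex weights $s\ge0$ and $\omega(v)\ge(1+\deg v)/\kappa$. Suppose that*
$$\omega(Y)\le q\big(e(Y,X\setminus Y)+s(Y)\big)\quad\text{whenever }\omega(Y)\le\omega(X)/2 .$$
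*In time $\tilde O(|\mathrm{supp}\,s|+s(X)(q\kappa)^{O(1)})$ one can find a set $P$ such that $\omega(P)\le8q\,s(X)$, $e(P,X\setminus P)\le s(X)$, and $X\setminus P$ induces a $7q$-expander for $\omega+s+e(\cdot,P)$.*

*Proof.* Put $a=\omega/(4q)$ and $\theta=1/(4q\kappa)$, so that $a(v)\ge\theta(1+\deg v)$. We maintain a set $P$, integer labels on $X'=X\setminus P$, and a flow whose values are multiples of $\theta$ in $[-1,1]$. Initially $P$ is empty, and the labels and the flow are zero. The *mass* of $v$ is $s(v)$ plus its net inflow. We keep three invariants:

1. Every edge between $P$ and $X'$ carries one unit into $X'$.
2. An edge inside $X'$ whose labels differ by at least two carries one unit towards the lower label.
3. Masses in $X'$ are nonnegative, and a vertex $v$ with positive label has mass at least $a(v)$.

While some $v\in X'$ has mass at least $2a(v)$, push $\theta$ from $v$ along an unsaturated edge to a vertex whose label is one lower. If there is no such edge, raise the label of $v$ by one. Both steps preserve the invariants.

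Let $S_j$ be the set of vertices of $X'$ with label at least $j$. Whenever a label reaches a suitable $D=O(\theta^{-1}\log N)$, take the largest $j\in[1,D]$ such that at most $a(S_j)/4$ edges join labels $j$ and $j-1$. Such a $j$ exists: otherwise $a(S_{j-1})\ge(1+\theta/4)a(S_j)$ for all these $j$, which is impossible since $a(S_D)\ge\theta$. Reset these edges to carry one unit out of $S_j$, and move $S_j$ to $P$.

This step preserves the invariants. It removes mass at least $a(S_j)$ from $X'$ and adds at most $a(S_j)/2$. The total mass of $X'$ starts at $s(X)$, so $a(P)\le2s(X)$. By invariant 1 the total mass equals $s(X')+e(P,X')$, so $e(P,X')\le s(X)$.

At termination, take $Y\subseteq X'$ with $\omega(Y)\le\omega(X')/2$, and let $e'=e(Y,X'\setminus Y)$. Summing the masses in $Y$ gives
$$s(Y)+e(Y,P)\le e'+\omega(Y)/(2q).$$
The hypothesis then yields $\omega(Y)\le2qe'+\omega(Y)/2$, that is, $\omega(Y)\le4qe'$. Hence $\omega(Y)+s(Y)+e(Y,P)\le(4q+3)e'\le7qe'$.

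For the time bound, the vertices that ever get a positive label have total $a$-weight at most $3s(X)$. So the sum of $1+\deg v$ over them is $O(s(X)/\theta)$. Each is relabeled at most $D$ times, and pushes at most $2/\theta$ times along each edge while its label is fixed. Scanning the labels downwards finds $j$ in time $O(D+\sum_{v\in S_j}(1+\deg v))$, which we charge to $S_j$. ∎

### B.3 Decomposition with Constant Expansion

Region growing normally loses a logarithmic factor. The next lemma shows that this loss disappears when the boundary of a small part is discounted. Pairing radius scales with mass scales also underlies the work of Bansal et al. (2024; 2026).

**Lemma 8.** *Let $X$ have at most $M$ vertices and edges, where $M\ge2$. Let its edge lengths sum to at most $\Lambda$, and let $\mu$ be a probability measure on its vertices. In time $O(M^{1+\delta})$ one can partition $X$ into sets $Y$ of diameter at most $1$ with*
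$$\sum_Ye(Y,X\setminus Y)\,\mu(Y)^\delta=O_\delta(\Lambda).$$

*Proof.* Let $A\ge1$ be a constant such that the covers have diameter at most $Ar$. Set
$$r_j=(4A)^{-j},\qquad\eta_j=(8A)^{-j/\delta},\qquad j^*=\lceil\log_2\log_2M\rceil+1.$$
We remove balls in stages $j=1,\dots,j^*$, always measuring distances in the remaining graph.

In a stage $j<j^*$, compute a cover for radius $r_j$. If one of its sets has measure at least $\eta_j$, grow a region around a vertex of that set with $r=Ar_j$ and $\sigma=\eta_j\Lambda$. Remove the region and repeat with a new cover. Each region contains the chosen set, so there are at most $1/\eta_j$ regions. The stage cuts at most $2\Lambda\ln(1+1/\eta_j)/(Ar_j)$ edges. Afterwards, every ball of radius $r_j$ has measure less than $\eta_j$.

In stage $j^*$, grow regions around arbitrary vertices with $r=Ar_{j^*}$ and $\sigma=\Lambda/M$ until no vertex remains. This cuts at most $2\Lambda\ln(1+M)/(Ar_{j^*})$ edges.

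A region of stage $j$ has radius at most $r_{j-1}/2$. So its diameter is at most $1$, and its measure is at most $\eta_{j-1}$. Both ends of an edge cut in stage $j$ therefore lie in parts of measure at most $\eta_{j-1}$. Since $\eta_{j-1}^\delta/(Ar_j)=2^{3-j}$, the sum in the statement is at most
$$32\Lambda\Big(\sum_{j<j^*}2^{-j}\ln(1+1/\eta_j)+2^{-j^*}\ln(1+M)\Big)=O_\delta(\Lambda).$$
Only $(\log M)^{O_\delta(1)}$ covers are computed, which gives the time bound. ∎

We combine this with the method of embedding an expander along approximate shortest paths (Chen et al., 2023).

**Lemma 9.** *There is an integer $q_0=q_0(\delta)$ with the following property. Let $X_0$ be a multigraph, and put $d(v)=1+\deg v$ and $M_0=d(X_0)$. Let $\omega\ge d/\kappa$ for an integer $\kappa\ge1$. In time $\tilde O(M_0^{1+\delta}\kappa^{O(1)})$ one can partition $X_0$ so that each part $X$ induces a $q_0$-expander for $\omega_X=\omega+e(\cdot,X_0\setminus X)$, and*
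$$\sum_X\omega_X(X)=O(M_0^\delta\,\omega(X_0)).$$

*Proof.* We recurse on subsets $X$, keeping $d$ fixed. Write $M=d(X)$ and $W=\omega_X(X)$. We show by induction that the final parts inside $X$ have total weight at most $KWM^\delta$, for a large constant $K$.

If $|X|=1$ or $W\ge M$, output singletons, whose total weight is at most $2W$. If $X$ is disconnected, recurse on its components. Otherwise let $\xi$ be the reciprocal of a large integer constant, and set
$$c=\xi W,\qquad\lambda=c/M\in[\xi/\kappa,1),\qquad\beta=1/48 .$$
Place $d(v)$ tokens at each $v\in X$, and build the expander $\mathcal E$ of Section B.1 on these $M$ tokens.

*Routing.* Give every edge of $X$ length one, ignoring loops, and run $t=\lceil\log_2M\rceil$ rounds. We keep the distance oracle on the lengths rounded up to integers, after subdividing the edges and padding to $M$ vertices.

Let $\Lambda$ be the total length at the start of a round. For each edge of $\mathcal E$ in turn, a distance query either shows that its ends are more than $\Lambda/c$ apart, or lets us obtain a simple path between them of length at most $A\Lambda/c$. Here $A=A(\delta)$ is an integer. In the first case we *reject* the edge. In the second we multiply the lengths along the path by $1+\eta$, where $\eta=\lambda/(\Delta A)$.

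A round adds at most $\Delta M\cdot\eta A\Lambda/c=\Lambda$ to the total length. All lengths thus stay at most $M2^t\le2^{2t}$. Since $\log_2(1+\eta)\ge\eta$, every edge lies on at most $2t/\eta$ paths. In particular, the routing takes time $\tilde O(M^{1+\delta}\kappa)$.

*Case 1: some round rejects more than $\beta M$ edges.* Scale the lengths at the end of that round by $c/\Lambda$. They now sum to at most $2c$, and the rejected edges have their ends more than $1$ apart. Apply Lemma 8 with $\mu=d/M$, and recurse on the parts.

Each part $Y$ misses an end of every rejected edge, so $\mu(Y)\le1-\beta/\Delta$. By induction, the final weight is at most
$$KM^\delta\sum_Y\big(\omega_X(Y)+e(Y,X\setminus Y)\big)\mu(Y)^\delta\le KM^\delta\big((1-\beta/\Delta)^\delta W+O_\delta(c)\big).$$
This is at most $KWM^\delta$ when $\xi$ is small enough in terms of $\delta$.

*Case 2: every round rejects at most $\beta M$ edges.* Let $f(v)$ be $\lambda/t$ times the number of ends at $v$ of rejected edges, counted over all rounds. Then $f(X)\le2\beta c$.

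If $d(Y)\le M/2$, at least $d(Y)$ edges of $\mathcal E$ leave $Y$. In every round, each of them is rejected or routed across the cut. With $q=2\Delta A$, this gives
$$\lambda d(Y)\le q\cdot e(Y,X\setminus Y)+f(Y).$$

Apply Lemma 7 with the weight $\lambda d$, with $\kappa/\xi$ in place of $\kappa$, and with
$$s=f/q+\zeta\omega_X,\qquad\text{where }\zeta=\beta\xi/q .$$
Since $s(X)\le3\beta c/q$, we get $d(P)\le24\beta M=M/2$ and $e(P,X\setminus P)\le c$. The set $X'=X\setminus P$ induces a $7q$-expander for a weight that is at least $\zeta\omega_{X'}$. It is therefore a $q_0$-expander for $\omega_{X'}$, with $q_0=7q/\zeta$.

Output $X'$ and recurse on $P$. The final weight is at most
$$(1+\xi)W\big(1+K(M/2)^\delta\big).$$
This is at most $KWM^\delta$ when $(1+\xi)2^{-\delta}<1$ and $K$ is large enough.

In both cases $M$ falls by a constant factor. The recursion has depth $O(\log M_0)$, and the time bound follows. ∎

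### B.4 The Data Structure

Fix $\delta=1/(2h^2)$ and $\kappa=L^2$. Every graph below has $O(N^2)$ edges, so the factor $M_0^\delta$ in Lemma 9 is $O(L^{1/h})$.

A *clustering* of a multigraph $H$ consists of a partition of its vertices into clusters, a division of its edges into *internal* and *external* ones, and a vertex weight $\omega$. Every internal edge must have both ends in one cluster, and
$$\omega(v)\ge(\text{external degree of }v)+(1+\text{internal degree of }v)/\kappa. \tag{5}$$
The clustering has *quality* $q$ if each cluster, with its internal edges, is a $q$-expander for $\omega$.

The *quotient* $H'$ has one vertex for each cluster, and its edges are the external edges. Loops are allowed. An isolated vertex that forms its own cluster need not be stored, and has weight $1/\kappa$ by default.

**Lemma 10.** *Let $q\ge q_0$ be an integer constant.*

1. *Given a clustering of quality $q$ and a coloring of $H$ of cost $c$, some coloring of $H'$ of cost at most $2qc$ agrees with it on all singleton clusters.*
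2. *A clustering of quality $q_0$ with $|E(H')|=O(|E(H)|/L)$ can be built in time $|E(H)|L^{O(1)}$.*
3. *After a batch of $k$ edge updates to $H$, a clustering of quality $q$ can be repaired to one of quality $7q$ in time $kL^{O(1)}$. The quotient changes by $O(kL^{1/h})$ edge updates, and new vertices of $H$ become singleton clusters.*

*Proof.* (1) Give each cluster $X$ the color of its heaviest color class under $\omega$. Every other class $Y$ has $\omega(Y)\le q\cdot e(Y,X\setminus Y)$, counting internal edges only. So the recolored vertices weigh at most $2q$ times the number of bichromatic internal edges. By (5), this also bounds the number of external edges that become bichromatic.

(2) Apply Lemma 9 to the non-isolated vertices with $\omega=(1+\deg)/\kappa$. Make the edges between parts external, and keep the final weights $\omega_X$.

(3) Remove the deleted edges and make the inserted edges external. Let $s(v)$ count the ends at $v$ of updated edges. Each cluster $X$ with $s(X)>0$ satisfies the hypothesis of Lemma 7, which returns a set $P$. Replace the weights in $X$ by $\omega+s$, and add one at both ends of each internal edge between $P$ and $X\setminus P$.

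The set $X\setminus P$ is a $7q$-expander for the new weights, and it keeps the name of $X$ in the quotient. If it is empty, the name remains as an isolated vertex. The set $P$ now has weight at most $(8q+2)s(X)$. Split it by Lemma 9 into clusters with new names, and keep their final weights. Finally, make all edges between different clusters external. Condition (5) holds again.

Apart from the updated edges, the quotient changes only in external edges with an end in some $P$. We delete these if present and insert them with their new ends. By (5) and Lemma 9, there are $O(kL^{1/h})$ of them. The sets $P$ have total size and internal degree $O(k\kappa)$, which gives the time bound. ∎

*Proof of Proposition 1.* A *tower* is a sequence $H_0=G,H_1,\dots,H_h$, where $H_{j+1}$ is the quotient of a clustering of $H_j$. While the qualities are constant, Lemma 10(3) turns a batch of $k$ updates to $H_0$ into a batch of $O(kL^{j/h})=O(kL)$ updates to $H_j$.

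A *step of rank $i$*, for $1\le i\le h$, takes a batch of at most $L^i$ updates. It propagates the batch up to $H_{h-i}$, and builds the clusterings of $H_{h-i},\dots,H_{h-1}$ afresh.

We claim that a tower obtained from the empty tower by at most $h$ steps has quality at most $7^hq_0$ at every level, and satisfies
$$|E(H_j)|=O(L^{h-j+1}).$$
The quality bound follows from Lemma 10. For $j\le h-i$, a step of rank $i$ adds $O(L^{i+1})=O(L^{h-j+1})$ edges to $H_j$. For larger $j$, the size bound follows from Lemma 10(2). This proves the claim, and it also shows that a step of rank $i$ takes time $L^{i+O(1)}$.

We schedule the steps by the standard batching method (Nanongkai et al., 2017). All records are kept in persistent search trees, so earlier towers remain available. At the $t$-th update, let $i\le h-1$ be the largest integer such that $L^i$ divides $t$.

- If $i=h-1$, insert all current edges into the empty tower by a step of rank $h$.
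- Otherwise, let $t'$ be the last multiple of $L^{i+1}$ before $t$. Apply the net updates since $t'$ to the tower of time $t'$ by a step of rank $i+1$.

Every tower arises from at most $h$ steps. Steps of rank $i+1$ occur at most once every $L^i$ updates, so the amortized update time is $L^{O(1)}$.

To answer a query, propagate the $\tau$ pendant edges through all $h$ levels, output $H=H_h$, and return to the previous tower. This takes time $\tau L^{O(1)}$, and $H$ has $O(\tau L)$ edges. The terminals are new vertices, so they are singleton clusters at every level.

Part 1 of the proposition holds with $\pi$ the composition of the quotient maps. Part 2 follows from Lemma 10(1) at each level, with $Q=(2\cdot7^{h+1}q_0)^h$. ∎
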